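\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\BB}{\mathrm{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\title[Recovering measures from fixed sensors]{Recovering measures from fixed sensors at their optimal quantization rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

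\begin{document}

\begin{abstract}
We study how accurately a probability measure $\mu$ is determined in the Wasserstein-$p$ distance by $m$ linear measurements fixed before $\mu$ is known. No $m$ measurements, even ones tailored to $\mu$, leave less ambiguity than the error of its optimal $(m+1)$-point quantizer. We obtain three sets of results. First, we construct one sequence of measurements that attains this benchmark in rate for all measures on the cube at once. If the quantization error of $\mu$ is $O(m^{-\alpha})$, then \emph{every} probability measure sharing the first $m$ readings of $\mu$ lies within $O(m^{-\alpha})$ of it. There is no logarithmic loss, and no separation or regularity is assumed. The result extends to unbounded supports, and it gives uniform sparse recovery of $n$-pixel images in the earth mover distance from $O(k\log(2n/k))$ measurements. Second, we transfer the $\LL_1$ approximation power of adaptive piecewise polynomials to recovery in $\W_p$ from fixed measurements, with no lower bound on the density. On Besov balls this gives the optimal rate $m^{-(1+s/p)/d}$. Third, we show that a single linear space of dimension $O(N)$ approximates H\"older functions with the pointwise accuracy of every adaptive dyadic mesh with $N$ cells.
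\end{abstract}

\maketitle

\section{Introduction}

Approximation schemes may adapt to their target or be fixed in advance. For measures, the basic adaptive scheme is optimal quantization \cite{GL}. Let $\Omega=[0,1)^d$ and $p\in[1,\infty)$. The \emph{quantization error} of a probability measure $\mu$ on $\Omega$ is
\[
e_k(\mu):=\inf\{\W_p(\mu,\nu):\nu\text{ is supported on at most $k$ points}\}.
\]
It is always $O(k^{-1/d})$, and it is much smaller for measures concentrated on curves, surfaces, fractals, or clusters. To place the points, however, one must already know $\mu$.

A physical instrument returns only \emph{readings} $\int\phi_i\dd\mu$ of finitely many functions $\phi_1,\dots,\phi_m$, which we call \emph{sensors}. What the readings leave undetermined is measured by the \emph{radius of ambiguity}
\[
R_m(\mu):=\sup\Big\{\W_p(\mu,\nu):\int\phi_i\dd\nu=\int\phi_i\dd\mu\text{ for }i\le m\Big\},
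\]
where $\nu$ ranges over all probability measures on $\Omega$. For any sensors whatsoever, $R_m(\mu)\ge e_{m+1}(\mu)$ (Proposition~\ref{PROP:Richter}).

Motivated by such sensor constraints, Hamm and Khurana \cite{HK} study approximations built from the masses of the Voronoi cells of a fixed point set. They show that $m$ quasi-uniform cells give the error $O(m^{-1/d})$, which is the quantization rate of the worst measures. No fixed partition does better on simple measures: some cell has diameter at least of order $m^{-1/d}$, and Dirac masses in that cell cannot be told apart. This suggests the following question.

\begin{question}\label{Q:Quantization}
Is there one sequence of sensors such that, for every $\mu$, the radius $R_m(\mu)$ decays as fast as the quantization error of that particular $\mu$?
\end{question}

The same paper transfers approximation rates from $\LL_p$ to $\W_p$ for densities bounded away from zero, and proposes refining the mesh where the density is hard to approximate. Refinement again requires knowledge of the target.

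\begin{question}\label{Q:Smooth}
Can fixed sensors inherit the approximation power of adaptive piecewise polynomials, including for densities that vanish?
\end{question}

Compressed sensing suggests that such results should hold up to logarithmic factors, and for sparse vectors a logarithm is unavoidable \cite{CDD,FR}. We show that for measures both questions have affirmative answers with no logarithmic loss, at every polynomial rate of decay.

\subsection{Recovery of arbitrary measures}

Let $\cD$ be the set of dyadic subcubes of $\Omega$, and let $\ell(Q)$ be the side length of $Q$. Our sensors are
\begin{equation}\label{EQN:Sensors}
\phi_i:=\sum_{Q\in\cD}\xi_{iQ}\,\ell(Q)^p\,\one_Q,\qquad i=1,2,\dots,
\end{equation}
where the $\xi_{iQ}$ are independent uniform signs, drawn once. We use the maximum norm on $\R^d$ and set $e_0(\mu):=1$.

\begin{theorem}[Informal statement of Theorems~\ref{THM:Partitions} and \ref{THM:Main} and Corollary~\ref{COR:Rates}]\label{THM:Intro}
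With probability at least $0.99$, the sensors \eqref{EQN:Sensors} have the following properties for all probability measures $\mu$ on $\Omega$ and all $m$.
\begin{enumerate}[(i)]
\item For every partition $\cP$ of $\Omega$ into at most $m/(Cd)$ dyadic cubes,
\[
R_m(\mu)\le24\Big(\sum_{Q\in\cP}\ell(Q)^p\mu(Q)\Big)^{1/p}.
\]
\item If $m\ge C_d\sum_{k\ge0}\log_2^+(e_k(\mu)/\eps)$, then $R_m(\mu)\le72\eps$.
\item For every $\alpha>0$,
\[
R_m(\mu)=O(m^{-\alpha})\quad\Longleftrightarrow\quad e_m(\mu)=O(m^{-\alpha}).
\]
If $\inf_k e_{2k}(\mu)/e_k(\mu)>0$, then $R_m(\mu)\asymp e_m(\mu)$.
\end{enumerate}
\end{theorem}

For every measure in the last case, the fixed sensors are thus optimal in order even among sensors designed for that measure. For example, a measure on an unknown curve of finite length is determined to within $O(1/m)$. Reconstruction needs no regularization, since any probability measure with the right readings will do. In particular, every positive cubature rule with $O(m)$ nodes that is exact on $1,\phi_1,\dots,\phi_m$ is a quantizer with the optimal rate.

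We also treat pixel images (Corollary~\ref{COR:Pixels}) and unbounded supports (Corollary~\ref{COR:Noncompact}), and we give a version whose constants are polynomial in $d$ (Theorem~\ref{THM:HighDim}). The sum over $k$ in (ii) cannot be dispensed with: for $k\ge3$, no finite set of sensors satisfies $R_m(\mu)\le Ce_k(\mu)$ for all $\mu$ (Proposition~\ref{PROP:LogLog}).

\subsection{Recovery of smooth densities}

Let $\Sigma_N^r$ be the set of functions that are polynomials of degree less than $r$ on the cells of some partition of $\Omega$ into at most $N$ dyadic cubes.

\begin{theorem}[Informal statement of Theorem~\ref{THM:Smooth} and Corollary~\ref{COR:Besov}]
There are $O(N)$ fixed sensors and a decoder whose output $\widehat\mu$ satisfies
\[
\W_p(f\dd x,\widehat\mu)\lesssim N^{-1/d}\dist(f,\Sigma_N^r)_{\LL_1}^{1/p}
\]
for every probability density $f$. On Besov balls of smoothness $s<r$ that embed compactly in $\LL_1$, the error is $O(N^{-(1+s/p)/d})$. No choice of $O(N)$ sensors improves this rate, even if each sensor may depend on the earlier readings.
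\end{theorem}

\subsection{One linear space for all meshes}

By duality, we obtain a statement about linear approximation of functions.

\begin{theorem}[Informal statement of Theorem~\ref{THM:Jackson}]
For $s>0$ and $N\ge1$, there is a linear space $V$ of dimension $O(N)$ with the following property. For every $g\in\CC^s$ and every partition $\cP$ into at most $N$ dyadic cubes, some $v\in V$ satisfies $|g-v|\lesssim\|g\|_{\CC^s}\ell(Q)^s$ on each $Q\in\cP$.
\end{theorem}

\subsection{Prior Work}

The closest work concerns sparse recovery in the earth mover distance, that is, $p=1$ on a planar grid of $n$ pixels \cite{GIP,IP}. Indyk and Price \cite{IP} recover an image with error $O(e_k)$ from $O(k\log(n/k))$ random measurements, with a guarantee for each fixed image. Their guarantees for all images at once lose an additional logarithmic factor, either in the number of measurements or in the error. They use the weighted cube masses $\ell(Q)\mu(Q)$ and the decay of these masses along the dyadic tree, and we take this starting point from them. Backurs et al.~\cite{BIRW} reduce the number of measurements further when the guarantee is for each fixed measure. Related results include coresets and streaming algorithms for clustering \cite{HM,FS}, and compressive clustering with separated centers \cite{GBKT}.

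Baraniuk et al.~\cite{BCDH} show that $O(k)$ measurements suffice for vectors supported on rooted subtrees, and prove $\ell_2$ guarantees for vectors that are compressible in this model. Our Lemma~\ref{LEM:RIP} is a form of their restricted isometry and amplification properties. Transport requires an $\ell_1$ guarantee, and $\ell_1$ isometries on tree-sparse vectors need more than $O(k)$ rows \cite{IR}. Sorting a tail into blocks is standard in compressed sensing \cite{CDD,FR}, and it is known that positivity can replace $\ell_1$ minimization \cite{BEZ}.

What we add to these ideas is Proposition~\ref{PROP:Monotone}, an $\ell_1$ guarantee from $O(k)$ measurements on the whole infinite-dimensional cone of sequences that decrease along a tree. Both the target and every competing measure give sequences in this cone. A second ingredient, Lemma~\ref{LEM:Comparison}, converts optimal quantizers into trees without paying for the depth of the tree. At the level of exponents, quantization and adaptive dyadic partitions are compared in \cite{KNZ}. We are not aware of an earlier fixed system of measurements that attains the quantization rate of every measure.

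For smooth densities that may vanish, the quantity $1+s/p$ appears in the statistical work of Niles-Weed and Berthet \cite{NWB}, and our lower bound adapts their separated bumps. Adaptive piecewise polynomial approximation goes back to Birman and Solomyak \cite{BS}. Transport bounds under localized moment constraints are studied in \cite{DNP}.

\subsection{Outline}
Section~\ref{SEC:Background} collects the facts on transport and trees that we use. Section~\ref{SEC:Monotone} treats monotone sequences. Section~\ref{SEC:Measures} answers Question~\ref{Q:Quantization}. Section~\ref{SEC:Smooth} answers Question~\ref{Q:Smooth} and proves the dual theorem. Two proofs are deferred to appendices.

\section{Background}\label{SEC:Background}

\subsection{Notation}

We write $|\cdot|$ for the maximum norm on $\R^d$ and $\BB(a,t)$ for its closed balls. Using the Euclidean norm instead changes transport distances by a factor of at most $\sqrt d$. The Euclidean norm of a coefficient vector is $|\cdot|_2$. For a set, $|E|$ is its Lebesgue measure, and for a signed measure, $|\omega|$ is its total variation measure. Dyadic cubes are half-open, and a \emph{dyadic partition} is a finite partition of $\Omega$ into dyadic cubes. Subscripts on constants indicate their dependence on parameters.

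\subsection{Optimal transport and quantization}

Recall that $\W_p(\mu,\nu)^p$ is the infimum of $\int|x-y|^p\dd\pi$ over couplings $\pi$ of $\mu$ and $\nu$. For $k\ge1$ one has \cite[Sections 3 and 4]{GL}
\[
e_k(\mu)^p=\min_{\#S\le k}\int\dist(y,S)^p\dd\mu(y).
\]
When $\mu$ is carried by $\Omega$, the centers $S$ may be taken in $\overline\Omega$.

\begin{proposition}\label{PROP:Richter}
For any $\mu$-integrable sensors, $R_m(\mu)\ge e_{m+1}(\mu)$.
\end{proposition}

\begin{proof}
By the Richter--Tchakaloff theorem \cite{BT}, some probability measure with at most $m+1$ atoms has the same $m$ readings as $\mu$.
\end{proof}

We also use a standard multiscale bound; see \cite[Proposition 1]{WB}. Let $\cP_0=\{\Omega\},\cP_1,\dots,\cP_L$ be nested finite Borel partitions, where cells of $\cP_j$ have diameter at most $D_j$. Then
\begin{equation}\label{EQN:Nested}
\W_p(\mu,\nu)^p\le D_L^p+\sum_{j=1}^LD_{j-1}^p\sum_{P\in\cP_j}|\mu(P)-\nu(P)|.
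\end{equation}
To see this, match as much mass as possible within cells of $\cP_L$, then within cells of $\cP_{L-1}$, and so on. After level $j$ is processed, the unmatched mass is $\sum_{P\in\cP_j}(\mu(P)-\nu(P))_+$. For dyadic cubes, letting $L\to\infty$ gives
\begin{equation}\label{EQN:Dyadic}
\W_p(\mu,\nu)^p\le2^p\sum_{Q\in\cD}\ell(Q)^p|\mu(Q)-\nu(Q)|.
\end{equation}

\subsection{Monotone sequences on trees}

Consider a rooted tree in which each node has at most $b\ge2$ children. A \emph{subtree} is a set of nodes that contains all ancestors of its elements. For a sequence $z=(z_Q)$ with values in $\R^J$, put $\|z\|_1=\sum|z_Q|_2$ and $\|z\|_2^2=\sum|z_Q|_2^2$. We write $z_U$ for its restriction to a set $U$ of nodes, and
\[
\sigma_k(z):=\inf_{\#U\le k}\|z_{U^c}\|_1 .
\]

Call a scalar sequence $x$ \emph{monotone} if it is nonnegative and summable, and $x_{Q'}\le x_Q$ whenever $Q'$ is a child of $Q$. List its nonzero entries as $x_1^*\ge x_2^*\ge\cdots$, breaking ties by depth and appending zeros if the list is finite. Let $T_n(x)$ consist of the nodes carrying the first $n$ entries, omitting the appended zeros. Every parent precedes its children, so \emph{each $T_n(x)$ is a subtree}. Moreover, $\sigma_n(x)=\sum_{j>n}x_j^*$.

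The set $\cD$ is a tree with $b=2^d$. Suppose that $p>0$ and that $x\ge0$ satisfies $\sum_{Q'}x_{Q'}\le2^{-p}x_Q$ for all $Q\in\cD$, where the sum is over the children of $Q$. Then $x$ is monotone, and every dyadic partition $\cP$ with at most $k$ cells satisfies
\begin{equation}\label{EQN:PartitionTail}
\sigma_k(x)\le\frac1{1-2^{-p}}\sum_{Q\in\cP}x_Q.
\end{equation}
Indeed, fewer than $k$ cubes strictly contain a cell, and the other cubes contribute a geometric series.

\section{Measurements of monotone sequences}\label{SEC:Monotone}

Let $\xi_{iQ}$ be independent and uniform on $\{-1,1\}^J$. For summable $z$, define
\[
Az:=\frac1{\sqrt m}\Big(\sum_Q\langle\xi_{iQ},z_Q\rangle\Big)_{i=1}^m .
\]

\subsection{Main Technical Lemma}

\begin{lemma}\label{LEM:RIP}
There is an absolute constant $C_0$ with the following property. Let $K\ge1$ be an integer and $m\ge C_0K(J+\log(eb))$. With probability at least $1-4e^{-m/C_0}$,
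\begin{equation}\label{EQN:RIP}
\big||Az|_2-\|z\|_2\big|\le\tfrac14\sqrt{n/K}\,\|z\|_2
\end{equation}
for all $n\ge K$ and all $z$ supported on a subtree with at most $n$ nodes.
\end{lemma}

\begin{proof}
We may enlarge the tree to the complete infinite $b$-ary tree and consider subtrees with exactly $n$ nodes. There are at most $\binom{bn}{n}\le(eb)^n$ of them. Fix one. By \cite[Theorem 4.6.1]{Ver}, with probability at least $1-2e^{-t^2}$ the left side of \eqref{EQN:RIP} is at most
\[
Cm^{-1/2}(\sqrt{nJ}+t)\|z\|_2
\]
for all $z$ supported on it, where $C$ is absolute.

Put $\kappa=m/(C_0K)\ge J+\log(eb)$ and $t^2=2n\kappa$. The factor above is at most $3C\sqrt{n/(C_0K)}$, so $C_0=144C^2$ suffices. A union bound over the subtrees and over $n$ gives a failure probability of at most $2\sum_{n\ge K}e^{-n\kappa}\le4e^{-K\kappa}$.
\end{proof}

The bound \eqref{EQN:RIP} deteriorates as the subtree grows. For a monotone sequence, this loss is exactly offset by the decay of the sorted entries.

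\subsection{Recovery of monotone sequences}

\begin{proposition}\label{PROP:Monotone}
Suppose that \eqref{EQN:RIP} holds with $K=144k$. Let $x$ and $y$ be monotone.
\begin{enumerate}[(i)]
\item If $|u_Q|_2\le x_Q$ and $|v_Q|_2\le y_Q$ for all $Q$, and $Au=Av$, then
\[
\|u-v\|_1\le10\big(\sigma_k(x)+\sigma_k(y)\big).
\]
\item If $J=1$ and $\|x\|_1=\|y\|_1$, then
\[
\|x-y\|_1\le6\sigma_k(x)+8\sqrt k\,|Ax-Ay|_2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We first claim that if $|w_Q|_2\le x_Q$ for all $Q$ and $w$ vanishes on $T_K(x)$, then
\begin{equation}\label{EQN:Tail}
|Aw|_2\le3K^{-1/2}\sigma_k(x).
\end{equation}
For $n=K,2K,4K,\dots$, let $w^n$ be the restriction of $w$ to $T_{2n}(x)\setminus T_n(x)$. It is supported on a subtree with at most $2n$ nodes, and $\|w^n\|_2\le\sqrt n\,x_n^*$. Since $1+t/4\le t$ for $t\ge\sqrt2$, \eqref{EQN:RIP} gives
\[
|Aw^n|_2\le\sqrt{2n/K}\,\sqrt n\,x_n^*\le2\sqrt{2/K}\sum_{n/2<j\le n}x_j^*.
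\]
The series $\sum_nw^n$ converges to $w$ in $\ell_1$, and $A$ is bounded on $\ell_1$. Summing over $n$ and using $K/2\ge k$ proves \eqref{EQN:Tail}.

Now let $u$ and $v$ be dominated by $x$ and $y$ as in (i), and put $z=u-v$. The set $U=T_K(x)\cup T_K(y)$ is a subtree with at most $2K$ nodes, so $\|z_U\|_2\le2|Az_U|_2$. Write $Az_U=Az-Au_{U^c}+Av_{U^c}$ and apply \eqref{EQN:Tail} to the last two terms. This gives
\begin{equation}\label{EQN:Head}
\|z_U\|_2\le2|Az|_2+6K^{-1/2}\big(\sigma_k(x)+\sigma_k(y)\big).
\end{equation}
Part (i) follows, because $\|z\|_1\le\sqrt{2K}\|z_U\|_2+\sigma_k(x)+\sigma_k(y)$.

For (ii), take $u=x$, $v=y$, and $T=T_k(x)\subset U$. Since the two sequences have the same norm,
\begin{equation}\label{EQN:Trace}
\sigma_k(y)\le\|y_{T^c}\|_1=\|x\|_1-\|y_T\|_1\le\sigma_k(x)+\|z_T\|_1.
\end{equation}
Combining this with \eqref{EQN:Head} and $K=144k$, we obtain
\[
\|z_T\|_1\le\sqrt k\,\|z_U\|_2\le2\sqrt k\,|Az|_2+\sigma_k(x)+\tfrac12\|z_T\|_1.
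\]
Hence $\|z_T\|_1\le4\sqrt k|Az|_2+2\sigma_k(x)$. Finally, \eqref{EQN:Trace} gives $\|z\|_1\le2\|z_T\|_1+2\sigma_k(x)$.
\end{proof}

\section{Recovery of arbitrary measures}\label{SEC:Measures}

\subsection{Comparison with adaptive partitions}

For a probability measure $\mu$ on $\Omega$, let
\[
x_Q(\mu):=\ell(Q)^p\mu(Q),\qquad Q\in\cD.
\]
This sequence is monotone, and its norm $\|x(\mu)\|_1=(1-2^{-p})^{-1}$ does not depend on $\mu$.

\begin{theorem}\label{THM:Partitions}
There is an absolute integer $C_1$ such that, with probability at least $0.99$, the sensors \eqref{EQN:Sensors} have the following property. Let $k\ge1$ and $m=C_1dk$. For all probability measures $\mu,\nu$ on $\Omega$,
\begin{equation}\label{EQN:Robust}
\W_p(\mu,\nu)^p\le2^p\big(6\sigma_k(x(\mu))+8\sqrt k\,\eta\big),\qquad
\eta^2:=\frac1m\sum_{i=1}^m\Big(\int\phi_i\dd(\mu-\nu)\Big)^2.
\end{equation}
In particular, every dyadic partition $\cP$ with at most $k$ cells satisfies
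\[
R_m(\mu)\le24\Big(\sum_{Q\in\cP}\ell(Q)^p\mu(Q)\Big)^{1/p}.
\]
\end{theorem}

\begin{proof}
Take $J=1$ and $b=2^d$, so that $J+\log(eb)\le3d$. If $C_1\ge432C_0$, then Lemma~\ref{LEM:RIP} applies with $K=144k$. Its conclusion holds for all $k$ outside an event of probability at most $4\sum_{k\ge1}e^{-432k}$.

The vector $\sqrt m\,Ax(\mu)$ consists of the readings of $\mu$. Thus \eqref{EQN:Robust} follows from Proposition~\ref{PROP:Monotone}(ii) and \eqref{EQN:Dyadic}. For the last claim, set $\eta=0$ and use \eqref{EQN:PartitionTail}.
\end{proof}

The term $\eta$ allows for errors in the readings. We also have $|\phi_i|\le2$, so the sensors may be replaced by the masks $(2+\phi_i)/4$, which take values in $[0,1]$. For the rest of this section we fix signs in the event used in the proof.

\subsection{Comparison with optimal quantizers}

Define
\[
H_\mu(\eps):=\sum_{k\ge0}\log_2^+\frac{e_k(\mu)}{\eps}.
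\]
Refining down to scale $\eps$ around each of $k$ optimal centers may take about $k\log(1/\eps)$ cubes. The next lemma stops the refinement according to the mass near each center. It then shows that many long branches force the coarser quantization errors to be large.

\begin{lemma}\label{LEM:Comparison}
For $0<\eps\le\frac14$, there is a set $T\subset\cD$ such that
\[
\#T\le12d\,4^dH_\mu(\eps)\qquad\text{and}\qquad\sum_{Q\notin T}x_Q(\mu)\le3(2\eps)^p.
\]
\end{lemma}

\begin{proof}
Write $H=H_\mu(\eps)\ge2$ and $t=\eps^p/H$. For $i\ge1$, let $k_i=\#\{k\ge0:e_k(\mu)>2^i\eps\}$. Since $e_k(\mu)$ is nonincreasing,
\begin{equation}\label{EQN:ki}
e_{k_i}(\mu)\le2^i\eps,\qquad\sum_{i\ge1}k_i\le H,\qquad k_1\ge1.
\end{equation}
Let $S\subset\overline\Omega$ be an optimal set of at most $k_1$ centers. For $a\in S$ and dyadic $\ell\le1$, put $g_a(\ell)=\ell^p\mu(\BB(a,2\ell))$. Then $g_a(1)=1>t$ and $g_a(\ell/2)\le g_a(\ell)/2$. Let $r_a$ be the smallest dyadic $\ell$ with $g_a(\ell)>t$, and define
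\[
T:=\{Q\in\cD:\ \ell(Q)\ge r_a\text{ and }\dist(a,Q)<\ell(Q)\text{ for some }a\in S\}.
\]

\emph{The tail.} Cubes with $\dist(S,Q)\ge\ell(Q)$ contribute at most
\[
\int\sum_{\ell\le\dist(y,S)}\ell^p\dd\mu(y)\le2e_{k_1}(\mu)^p\le2(2\eps)^p .
\]
Any other cube $Q\notin T$ of side $\ell$ lies in $\BB(a,2\ell)$ for some $a\in S$ with $\ell<r_a$. These cubes contribute at most $\sum_a\sum_{\ell<r_a}g_a(\ell)\le2k_1t\le2\eps^p$. This proves the tail bound.

\emph{The number of cubes.} Enumerate $S=\{a_1,a_2,\dots\}$ so that $r_j:=r_{a_j}$ is nondecreasing. Put $D_1=1$ and $D_j=\min_{j'<j}|a_j-a_{j'}|$ for $j>1$. The cubes of $T$ with side $\ell$ lie in the union of the balls $\BB(a_j,2\ell)$ with $r_j\le\ell$, and these indices form an initial segment. The $j$th ball adds at most $d(4\ell)^d\min\{1,D_j/\ell\}$ to the volume of the preceding ones. Therefore
\begin{equation}\label{EQN:Count}
\#T\le d\,4^d\sum_j\sum_{\ell\ge r_j}\min\{1,D_j/\ell\}\le d\,4^d\sum_j\Big(3+\log_2^+\frac{D_j}{r_j}\Big).
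\end{equation}

For $i\ge1$, let $I_i=\{j:D_j>8\cdot4^ir_j\}$. By the ordering of the $r_j$, the balls $\BB(a_j,3\cdot4^ir_j)$ with $j\in I_i$ are disjoint. Suppose that $k_i\ge1$, and take an optimal set of at most $k_i$ centers. At least $\#I_i-k_i$ of the balls contain no center. For such a ball, every point of $\BB(a_j,2r_j)$ is at distance at least $4^ir_j$ from the centers. It thus contributes at least $4^{ip}g_{a_j}(r_j)>4^{ip}t$ to the quantization cost, and
\[
(\#I_i-k_i)\,4^{ip}t\le e_{k_i}(\mu)^p\le2^{ip}\eps^p.
\]
This also holds if $k_i=0$, because $4^ir_j\le1$ for $j\in I_i$, the balls are disjoint, and $e_0(\mu)=1$. Hence $\#I_i\le k_i+2^{-i}H$, and \eqref{EQN:ki} gives $\sum_i\#I_i\le2H$.

Finally, $\log_2^+(D_j/r_j)\le5+2\#\{i:j\in I_i\}$. The last sum in \eqref{EQN:Count} is therefore at most $8k_1+4H\le12H$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{THM:Main}
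Let $C_2=13C_1d^24^d$. For every probability measure $\mu$ on $\Omega$ and every $\eps>0$,
\[
m\ge C_2H_\mu(\eps)\quad\Longrightarrow\quad R_m(\mu)\le72\eps.
\]
\end{theorem}

\begin{proof}
Since $R_m\le1$, we may assume $\eps\le\frac14$. Let $k=\lceil12d4^dH_\mu(\eps)\rceil$, so that $m\ge C_1dk$. The radius $R_m(\mu)$ is nonincreasing in $m$. Thus \eqref{EQN:Robust} and Lemma~\ref{LEM:Comparison} give $R_m(\mu)^p\le18(4\eps)^p$.
\end{proof}

\begin{corollary}\label{COR:Rates}
Let $(a_k)_{k\ge1}$ be nonincreasing, with $a_1\ge1$ and $a_{2k}\ge2^{-\beta}a_k$ for some $\beta\ge1$. If $e_k(\mu)\le a_k$ for all $k\ge1$, then
\[
e_{m+1}(\mu)\le R_m(\mu)\le C_{d,\beta}\,a_m\qquad\text{for all }m\ge1.
\]
\end{corollary}

\begin{proof}
The lower bound is Proposition~\ref{PROP:Richter}. For $k\le n$ we have $a_k\le(2n/k)^\beta a_n$, so
\[
H_\mu(a_n)\le\beta\log_2(2n)+\beta\sum_{k=1}^n\log_2(2n/k)\le4\beta n.
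\]
Let $n=\lfloor m/(4\beta C_2)\rfloor$. If $n\ge1$, Theorem~\ref{THM:Main} gives $R_m(\mu)\le72a_n\le C_{d,\beta}a_m$. If $n=0$, then $m<4\beta C_2$ and $R_m(\mu)\le a_1\le(2m)^\beta a_m$.
\end{proof}

Taking $a_k$ to be a multiple of $k^{-\alpha}$, or of $e_k(\mu)$, proves Theorem~\ref{THM:Intro}(iii).

\subsection{Examples}

Suppose that the support of $\mu$ can be covered by $Mt^{-\gamma}$ balls of radius $t$ for every $t\le1$. Then $e_k(\mu)\le(M/k)^{1/\gamma}$, so
\[
R_m(\mu)\le C_{d,\gamma}(M/m)^{1/\gamma}.
\]
Neither the sensors nor the reconstruction use the support or its dimension $\gamma$.

Our next example is the camera model of \cite{HK,IP}. An \emph{image} is a probability measure on the centers of the $n=2^{jd}$ dyadic cubes of side $2^{-j}$.

\begin{corollary}\label{COR:Pixels}
Truncate \eqref{EQN:Sensors} to the cubes of side at least $2^{-j}$. Let $1\le k\le n$, $\delta\in(0,1)$, and $m\ge C_d\delta^{-d}k\log(2n/k)$. Any two images $\mu,\nu$ with the same first $m$ readings satisfy
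\[
\W_p(\mu,\nu)\le\delta\,e_k(\mu).
\]
\end{corollary}

\begin{proof}
The truncated sequences $x(\mu)$ and $x(\nu)$ are monotone and have equal norms. For images, the full sum in \eqref{EQN:Dyadic} is at most twice the truncated sum.

Let $S$ be an optimal set of at most $k$ centers and $\theta=\delta/48$. Retain the cubes with $\ell(Q)>\theta\dist(S,Q)$. At side $\ell$ there are at most $\min\{\ell^{-d},k(2/\theta+2)^d\}$ of them, and hence at most $C_d\delta^{-d}k\log(2n/k)$ in the truncated tree. The other cubes contribute at most $2\theta^pe_k(\mu)^p$ to $\|x(\mu)\|_1$. Proposition~\ref{PROP:Monotone}(ii) now gives $\W_p(\mu,\nu)^p\le24(2\theta)^pe_k(\mu)^p$.
\end{proof}

Finding $\nu$ from the readings is a linear feasibility problem in $n$ variables. By the triangle inequality, the clustering costs $\|\dist(\cdot,S)\|_{\LL_p(\mu)}$ and $\|\dist(\cdot,S)\|_{\LL_p(\nu)}$ then agree within a factor $1\pm\delta$ for every set $S$ of $k$ centers.

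\subsection{Non-compactly supported measures}

In this subsection, $R_m$ is defined using all probability measures on $\R^d$ with finite $p$th moment.

\begin{corollary}\label{COR:Noncompact}
There is a sequence of sensors on $\R^d$, depending only on $d$ and $p$, with the following property. If $\alpha>0$ and $\int|y|^p\log^{\alpha p}(2+|y|)\dd\mu<\infty$, then
\[
R_m(\mu)=O(m^{-\alpha})\quad\Longleftrightarrow\quad e_m(\mu)=O(m^{-\alpha}).
\]
\end{corollary}

\begin{proof}
For $n=1,2,4,\dots$, let $\Omega_n=[-2^n,2^n)^d$ and $\pi_n(y)=y\one_{\Omega_n}(y)$. The $n$th block of sensors consists of $|y|^p\one_{\Omega_n^c}(y)$ and the first $3C_2n$ functions \eqref{EQN:Sensors}, rescaled to $\Omega_n$ and composed with $\pi_n$. Concatenate the blocks. For large $m$, the first $m$ sensors contain a complete block with $n\ge c_dm$.

Suppose that $e_k(\mu)=O(k^{-\alpha})$ and that $\nu$ has the same readings as $\mu$ in this block. Let $\mu'$ and $\nu'$ be their images under $\pi_n$. The first sensor of the block shows that both $\W_p(\mu,\mu')^p$ and $\W_p(\nu,\nu')^p$ are at most
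\[
\int_{\Omega_n^c}|y|^p\dd\mu=O(n^{-\alpha p}).
\]
Adding the origin as a center gives $e_k(\mu')\le Mk^{-\alpha}$ for all $k\ge1$, with $M\ge1$ independent of $n$. For large $n$, put $N=\lfloor n/(3\alpha)\rfloor$ and $\eps=MN^{-\alpha}$. Then
\[
\log_2^+\frac{2^{n+1}}\eps+\sum_{k\ge1}\log_2^+\frac{e_k(\mu')}\eps\le2n+3\alpha N\le3n.
\]
Theorem~\ref{THM:Main}, rescaled to $\Omega_n$, gives $\W_p(\mu',\nu')\le72\eps$. Hence $R_m(\mu)=O(m^{-\alpha})$. The converse is Proposition~\ref{PROP:Richter}.
\end{proof}

A finite moment of order $p+q$, with $q>0$, implies $e_m(\mu)=O(m^{-1/d})$ \cite[Corollary 6.7]{GL}. The sensors then attain this rate, while the quasi-uniform construction in \cite{HK} gives $m^{-q/(d(p+q))}$.

\subsection{High dimensions}

The number of sensors in Theorem~\ref{THM:Partitions} is linear in $d$. The factor $4^d$ enters later, because a small ball can meet exponentially many dyadic cubes. Other nested partitions avoid this.

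\begin{theorem}\label{THM:HighDim}
There is an absolute constant $C$ with the following property. For all $d,k\ge1$, $p\in[1,\infty)$, and $\eps\in(0,1)$, there are $m\le Ckd^2\log(2d/\eps)$ sensors such that
\[
R_m(\mu)\le Cd^2e_k(\mu)+\eps
\]
for every probability measure $\mu$ on $\Omega$.
\end{theorem}

The proof is given in Appendix~\ref{APP:HighDim}.

\subsection{Lower bounds}

Proposition~\ref{PROP:Richter} shows that the rates above are optimal. The next result shows that a comparison with a single quantization error must depend on the resolution, whatever decoder is used.

\begin{proposition}\label{PROP:LogLog}
Let $k\ge3$, $M\ge1$, and $0<\eps\le c_dk^{-1/d}$. Suppose that $m$ fixed sensors and a decoder achieve $\W_p(\mu,\widehat\mu)\le Me_k(\mu)+\eps$ for all finitely supported probability measures $\mu$ on $\Omega$. Then
\[
m\ge c_{M,p}\,k\log\log(k^{-1/d}/\eps).
\]
\end{proposition}

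The proof is given in Appendix~\ref{APP:LogLog}.

\section{Higher order approximation}\label{SEC:Smooth}

\subsection{Sensors with vanishing moments}

Let $\Pi_r$ be the space of polynomials of degree less than $r$, where $r\ge1$. We use the multiwavelets of Alpert \cite{Alp}. Consider the functions supported on $Q\in\cD$ that belong to $\Pi_r$ on each child of $Q$ and are orthogonal to $\Pi_r$. They form a space of dimension $J=(2^d-1)\dim\Pi_r$. Let the components of $\Psi_Q:\Omega\to\R^J$ be an orthonormal basis of this space for the measure $\mathrm{d}x/|Q|$, obtained by rescaling a fixed basis on $\Omega$. Then $|\Psi_Q|_2\le C_{d,r}$.

In this subsection $p$ may be any positive number. For a finite signed measure $\omega$, set
\[
u_Q(\omega):=\ell(Q)^p\int\Psi_Q\dd\omega,\qquad
y_Q(\omega):=\ell(Q)^p\inf_{P\in\Pi_r}|\omega-P\dd x|(Q).
\]
By orthogonality, $|u_Q(\omega)|_2\le C_{d,r}\,y_Q(\omega)$. Restricting a polynomial to the children of $Q$ shows that $y(\omega)$ satisfies the hypothesis of \eqref{EQN:PartitionTail}.

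Given $k$, Lemma~\ref{LEM:RIP} provides $m\le C_{d,r}k$ and signs for which \eqref{EQN:RIP} holds with $K=144k$. Let $V_k$ be the span of $\Pi_r$ and the bounded functions
\[
\sum_{Q\in\cD}\ell(Q)^p\langle\xi_{iQ},\Psi_Q\rangle,\qquad i=1,\dots,m.
\]
Thus $\dim V_k\le C_{d,r}k$. If $\omega$ and $\omega'$ have the same integrals against $V_k$, then Proposition~\ref{PROP:Monotone}(i) gives
\begin{equation}\label{EQN:HighOrder}
\|u(\omega-\omega')\|_1\le C_{d,r}\big(\sigma_k(y(\omega))+\sigma_k(y(\omega'))\big).
\end{equation}

We write $\CC^s$ for the functions on $\overline\Omega$ whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s+1-\lceil s\rceil$.

\begin{lemma}\label{LEM:Wavelets}
Suppose that $\omega$ annihilates $\Pi_r$. Then
\[
\sum_{Q\in\cD}\ell(Q)^p|\omega(Q)|\le C_{d,r,p}\|u(\omega)\|_1.
\]
If $p\le r$, then also $|\int g\dd\omega|\le C_{d,r,p}\|g\|_{\CC^p}\|u(\omega)\|_1$ for all $g\in\CC^p$.
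\end{lemma}

\begin{proof}
Let $P_j$ be the orthogonal projection onto the functions that belong to $\Pi_r$ on each dyadic cube of side $2^{-j}$. Expanding $P_jg-P_0g$ in the basis gives
\begin{equation}\label{EQN:Expansion}
\int P_jg\dd\omega=\sum_{\ell(Q)>2^{-j}}\ell(Q)^{-p}\Big\langle\frac1{|Q|}\int g\Psi_Q\dd x,\ u_Q(\omega)\Big\rangle.
\end{equation}
For $g=\one_{Q'}$ with $\ell(Q')=2^{-j}$, we have $P_jg=g$. Hence
\[
\ell(Q')^p|\omega(Q')|\le C\sum_{Q\supsetneq Q'}\frac{|Q'|}{|Q|}\,\frac{\ell(Q')^p}{\ell(Q)^p}\,|u_Q(\omega)|_2 .
\]
When we sum over $Q'$, the coefficient of $|u_Q(\omega)|_2$ is $C\sum_{i\ge1}2^{-ip}$. This proves the first claim.

If $g\in\CC^p$ and $p\le r$, Taylor's theorem and orthogonality bound the average in \eqref{EQN:Expansion} by $C\|g\|_{\CC^p}\ell(Q)^p$. Since $P_jg\to g$ uniformly, the second claim follows.
\end{proof}

\subsection{Transfer of approximation rates}

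\begin{theorem}\label{THM:Smooth}
Let $p\in[1,\infty)$ and $r,N\ge1$. There are at most $C_{d,r}N$ bounded sensors and a decoder with the following property. For every probability measure $\mu$ on $\Omega$, the output is a probability measure $\widehat\mu$ on $\overline\Omega$ with
\[
\W_p(\mu,\widehat\mu)^p\le C_{d,r,p}\min_{\#\cP\le2N}\ \sum_{Q\in\cP}\ell(Q)^p\inf_{P\in\Pi_r}|\mu-P\dd x|(Q),
\]
where $\cP$ ranges over dyadic partitions. In particular, if $\mu=f\dd x$, then
\[
\W_p(\mu,\widehat\mu)\le C_{d,r,p}N^{-1/d}\dist(f,\Sigma_N^r)_{\LL_1}^{1/p}.
\]
\end{theorem}

\begin{proof}
Let $k=2N$ and use a basis of $V_k$ as sensors. Among probability measures with the observed readings, choose a sequence $(\nu_n)$ along which $\sigma_k(y(\nu_n))$ tends to its infimum. Let $\widehat\mu$ be a limit point in $\W_p$, which exists because $\overline\Omega$ is compact. By \eqref{EQN:Dyadic}, Lemma~\ref{LEM:Wavelets}, and \eqref{EQN:HighOrder},
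\[
\W_p(\mu,\nu_n)^p\le C\big(\sigma_k(y(\mu))+\sigma_k(y(\nu_n))\big).
\]
The measure $\mu$ is a competitor in the infimum, so $\W_p(\mu,\widehat\mu)^p\le2C\sigma_k(y(\mu))$. The first claim follows from \eqref{EQN:PartitionTail}.

Now let $g\in\Sigma_N^r$. There is a uniform dyadic partition with at most $N$ cells, each of side at most $2N^{-1/d}$. Its common refinement with the partition of $g$ has at most $2N$ cells. For this refinement, the sum in the first claim is at most $2^pN^{-p/d}\|f-g\|_{\LL_1}$.
\end{proof}

\begin{corollary}\label{COR:Besov}
Let $0<q\le\infty$ and $s>d(1/q-1)_+$. Let $\mathcal F$ be the set of probability densities with Besov norm $\|f\|_{B^s_q(\LL_q(\Omega))}\le L$, where $L$ is sufficiently large. Then
\[
\inf\ \sup_{f\in\mathcal F}\W_p(f\dd x,\widehat\mu)\asymp m^{-\frac{1+s/p}{d}},
\]
where the infimum is over $m$ bounded sensors and all decoders. The same holds if each sensor may depend on the preceding readings.
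\end{corollary}

\begin{proof}
Fix $r>s$. The Birman--Solomyak theorem for Besov spaces states that, in this range of parameters, $\dist(f,\Sigma_N^r)_{\LL_1}\lesssim N^{-s/d}\|f\|_{B^s_q(\LL_q)}$; see \cite{BS} and \cite[Section 6]{DeV}. Theorem~\ref{THM:Smooth} then gives the upper bound.

For the lower bound, let $n=2(m+1)$ and $h=cn^{-1/d}$, with $c>0$ small. Fix a smooth density $g$ supported in $\Omega\cap\{y_1>3/4\}$. Let $b_1,\dots,b_n$ be translates of $h^s\psi(\cdot/h)$, where $\psi$ is a fixed smooth probability density with compact support. Place their supports in $\Omega\cap\{y_1<1/2\}$, at mutual distance at least $h$. For $a\in[-1,1]^n$ with $\sum a_j=0$, the function
\[
f_a=(1-nh^{s+d})g+\sum_{j=1}^n(1+a_j)b_j
\]
is a probability density. The $r$th modulus of smoothness of the sum, at step $t$ and in the supremum norm, is at most $Ch^s\min\{1,t/h\}^r$. Hence $f_a\in\mathcal F$ for an $L$ independent of $m$.

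Run the method on $f_0$. The vectors $a$ for which $\sum a_j=0$ and $\sum a_jb_j$ annihilates the $m$ chosen sensors form a space of dimension at least $n/2$. An extreme point $a$ of its intersection with $[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$. The method chooses the same sensors and returns the same output for $f_a$ and $f_{-a}$. Any excess mass on a bump must travel at least $h$, so
\[
\W_p(f_a\dd x,f_{-a}\dd x)^p\ge h^{p+s+d}\sum_j|a_j|\gtrsim h^{p+s}.
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Pointwise approximation from a linear space}

\begin{theorem}\label{THM:Jackson}
Let $s>0$ and $N\ge1$. There is a linear space $V$ of bounded functions on $\Omega$, with $\dim V\le C_{d,s}N$, that has the following property. For every $g\in\CC^s$ and every dyadic partition $\cP$ with at most $N$ cells, there is $v\in V$ such that
\[
|g-v|\le C_{d,s}\|g\|_{\CC^s}\,\ell(Q)^s\qquad\text{on each }Q\in\cP.
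\]
\end{theorem}

\begin{proof}
Take $V=V_N$, constructed with $p=s$ and $r=\lceil s\rceil$. Equip the space of finitely supported signed measures on $\Omega$ with the norm
\[
\|\omega\|_{\cP}=\sum_{Q\in\cP}\ell(Q)^s|\omega|(Q).
\]
Let $V^\perp$ be the subspace that annihilates $V$. For $\omega\in V^\perp$, Lemma~\ref{LEM:Wavelets}, \eqref{EQN:HighOrder} with $\omega'=0$, and \eqref{EQN:PartitionTail} give
\[
\Big|\int g\dd\omega\Big|\le C\|g\|_{\CC^s}\,\sigma_N(y(\omega))\le C\|g\|_{\CC^s}\|\omega\|_{\cP}.
\]
By the Hahn--Banach theorem, this functional extends from $V^\perp$ to the whole space with the same bound. The values of the extension at Dirac masses define a function $w$ with $|w|\le C\|g\|_{\CC^s}\ell(Q)^s$ on each $Q\in\cP$. The function $g-w$ is annihilated by $V^\perp$. Since $V$ is finite-dimensional, $g-w\in V$.
\end{proof}

\section{Conclusion}

We have compared fixed linear sensors with approximation schemes that know their target.

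\begin{enumerate}
\item \textbf{Quantization rates (Theorems~\ref{THM:Partitions} and \ref{THM:Main}).} One sequence of sensors performs, up to constants, as well as the best adaptive dyadic partition of each measure. It therefore attains every polynomial quantization rate, and any measure consistent with the readings is a valid reconstruction.
\item \textbf{Smooth densities (Theorem~\ref{THM:Smooth}).} Adaptive $\LL_1$ approximation transfers to recovery in $\W_p$ from fixed sensors. No lower bound on the density is needed, and the resulting rate on Besov balls is optimal.
\item \textbf{Linear approximation (Theorem~\ref{THM:Jackson}).} One space of dimension $O(N)$ provides, for H\"older functions, the pointwise accuracy of all dyadic meshes with $N$ cells.
\end{enumerate}

Several questions remain. The sensors are chosen at random and depend on $p$. The decoder of Theorem~\ref{THM:Smooth} solves a nonconvex problem, and we make no claim about its running time. Finally, the number of sensors needed for the guarantee $Ce_k(\mu)+\eps$ grows at least like $\log\log(1/\eps)$ and at most like $\log(1/\eps)$. We have not determined its exact growth. This gap does not affect the rates above.

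\appendix

\section{Proof of Theorem~\ref{THM:HighDim}}\label{APP:HighDim}

We build nested partitions from shifted grids, using ideas from \cite{Chan,Czu}. Let $q=7(d+1)$ and $\ell_j=q^{-j}$. Let $L$ be the least integer with $2\ell_L\le\eps$.

For $1\le j\le L$, consider the $d+1$ grids of cubes of side $\ell_j$, shifted by $\frac{a\ell_j}{d+1}(1,\dots,1)$ for $a=0,\dots,d$. The \emph{core} of a cube consists of its points at distance at least $\ell_j/(2d+2)$ from its boundary. Each coordinate of a point excludes that point from the cores of at most one grid. Thus every point lies in some core. Its \emph{label} at level $j$ is the core containing it in the first such grid. Distinct cores of one grid are at least $\ell_j/(d+1)$ apart, so a set of smaller diameter carries at most $d+1$ labels.

Let $\cP_L$ be the partition of $\Omega$ by labels at level $L$. Given $\cP_{j+1}$ with $j\ge1$, choose a point in each cell. Form $\cP_j$ by merging the cells whose chosen points have the same label at level $j$. Put $\cP_0=\{\Omega\}$. These partitions have three properties.
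\begin{enumerate}[(a)]
\item Cells of $\cP_j$ have diameter at most $2\ell_j$. This follows by downward induction from $\ell_j+4\ell_{j+1}\le2\ell_j$.
\item A ball of radius $\ell_{j+1}$ meets at most $d+1$ cells of $\cP_j$. Indeed, the points whose labels determine these cells lie within $3\ell_{j+1}$ of its center, and $6\ell_{j+1}<\ell_j/(d+1)$.
\item Each cell has at most $b=(d+1)(2q+2)^d$ children, because its children correspond to distinct cores of the next level that meet it.
\end{enumerate}

For $P\in\cP_j$, put $x_P(\mu)=\ell_j^p\mu(P)$. This sequence is monotone on the tree of cells, and its norm is independent of $\mu$. Let $n=1+k(d+1)L$. By Lemma~\ref{LEM:RIP}, there are signs for which \eqref{EQN:RIP} holds with $K=144n$ and
\[
m\le Cn\log(eb)\le Ckd^2L\log q\le Ckd^2\log(2d/\eps).
\]
Use the sensors $\sum_j\sum_{P\in\cP_j}\xi_{iP}\ell_j^p\one_P$ for $i\le m$.

Let $S$ be an optimal set of at most $k$ centers for $\mu$. Retain the root and, for $j\ge1$, the cells of $\cP_j$ that meet $\BB(a,\ell_{j+1})$ for some $a\in S$. By (b), at most $n$ cells are retained. A point $y$ in any other cell of $\cP_j$ satisfies $\ell_j<q\dist(y,S)$. Hence $\sigma_n(x(\mu))\le2q^pe_k(\mu)^p$. If $\nu$ has the same readings as $\mu$, then \eqref{EQN:Nested} and Proposition~\ref{PROP:Monotone}(ii) give
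\[
\W_p(\mu,\nu)^p\le\eps^p+(2q)^p\|x(\mu)-x(\nu)\|_1\le\eps^p+12(2q^2)^pe_k(\mu)^p.
\]
Taking $p$th roots proves the theorem. \qed

\section{Proof of Proposition~\ref{PROP:LogLog}}\label{APP:LogLog}

We reduce to the usual volume bound for sparse recovery \cite[Chapter 11]{FR}. A related double logarithm appears in \cite{BIRW}.

Let $n=\lfloor k/3\rfloor$. Choose $a_1,\dots,a_n\in[0,\frac12]^d$ at mutual distance at least $h$, where $h\le\frac12$ and $h\asymp k^{-1/d}$. Put $r_t=4^{-t}h$, and let $L$ be the largest integer with $r_L\ge8\eps$. For $1\le t\le L$, set $a_{it}=a_i+(r_t,0,\dots,0)$. The point $a_{it}$ is at distance at least $r_t/2$ from every other point of this configuration.

For $z\in\R^{nL}$, define
\[
\omega_z=\sum_{i,t}z_{it}r_t^{-p}(\delta_{a_{it}}-\delta_{a_i}).
\]
The vectors $z$ for which $\omega_z$ annihilates the sensors form a subspace $Z$ of codimension at most $m$. For nonzero $z\in Z$, write $\omega_z=\lambda(\mu_+-\mu_-)$, where $\lambda>0$ and $\mu_\pm$ are probability measures with disjoint supports. They have the same readings, and $\W_p(\mu_+,\mu_-)\ge r_L/2\ge4\eps$. The hypothesis and the triangle inequality therefore give
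\[
\W_p(\mu_+,\mu_-)\le2M\big(e_k(\mu_+)+e_k(\mu_-)\big).
\]
Mass leaving or entering $a_{it}$ travels at least $r_t/2$, so $\lambda\W_p(\mu_+,\mu_-)^p\ge2^{-p-1}\|z\|_1$. Now use as centers the points $a_i$ and the $2n$ points $a_{it}$ with the largest $|z_{it}|$. This gives $\lambda e_k(\mu_\pm)^p\le\sigma_{2n}(z)$. Consequently,
\[
\|z\|_1\le B\sigma_{2n}(z)\quad\text{for all }z\in Z,\qquad B:=2(8M)^p.
\]
If $w$ has at most $2n$ nonzero entries and $z\in Z$, then $\sigma_{2n}(z)\le\|w-z\|_1$. It follows that $\|w\|_1\le(1+B)\|w-z\|_1$.

A greedy choice gives at least $(L/4)^{n/2}$ words in $\{1,\dots,L\}^n$ at mutual Hamming distance at least $n/2$. Encode each word as a vector in $\{0,1\}^{nL}$ with one nonzero entry for each $i$. In the quotient of $\ell_1^{nL}$ by $Z$, these vectors lie in the ball of radius $n$ and are $n/(1+B)$-separated. The quotient has dimension at most $m$, so comparing volumes yields
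\[
(L/4)^{n/2}\le(3+2B)^m.
\]
Since $L=\lfloor\log_4(h/(8\eps))\rfloor$, the claim follows if $c_d$ is small enough. \qed

\end{document}
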